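# A NON-CROSSING RULE FOR SEMIDEFINITE PROGRAMMING: STRONG REGULARITY ON ENTIRE PARAMETRIC FAMILIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In parametric linear programming, strong regularity of the Karush-Kuhn-Tucker (KKT) system breaks down at every pivot. We show that semidefinite programming behaves differently. Let $k^*(m)$ be the distance from $m+1$ to the nearest triangular number, and let $N=n(n+1)/2$. Consider a Lipschitz $k$-parameter family of semidefinite programs with one matrix block of order $n$ and $m$ constraints, and perturb its data by one Gaussian sample of size $\sigma$. Let $k\le\min\{k^*(m),k^*(N-m)\}$. Then, outside an event of probability $\eta$, a perturbed family whose data and solutions obey a prescribed bound $R$ has a unique and strongly regular KKT point at every parameter value. This point is a Lipschitz function of the parameters, through all changes of rank. The modulus is polynomial in $n$, $R$, $1/\sigma$, $1/\eta$ and the Lipschitz constant of the data, provided that $k$ is fixed or is at most a fixed fraction, less than one, of the threshold. For the MaxCut relaxation the same holds for $k\le k^*(n)$, with only the objective perturbed and with no hypothesis on the solutions. Both thresholds are exact.

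**Key words.** Semidefinite programming, strong regularity, constraint nondegeneracy, parametric optimization, smoothed analysis, non-crossing rule

**AMS subject classifications.** 90C22, 90C31, 65K05, 60D05

## 1. Introduction.

Let $\mathcal S^n$ be the space of real symmetric matrices of order $n\ge2$ with the Frobenius inner product. Put $T_j=j(j+1)/2$ and $N=T_n$. We study the semidefinite programming (SDP) problem

$$\min\ \langle C,X\rangle\quad\text{s.t.}\quad \mathcal AX=b,\quad X\succeq0, \tag{1.1}$$

where $\mathcal A:\mathcal S^n\to\mathbb R^m$ is onto and $1\le m<N$, together with its dual

$$\max\ b^Ty\quad\text{s.t.}\quad \mathcal A^*y+S=C,\quad S\succeq0. \tag{1.2}$$

Their KKT conditions are

$$\mathcal AX=b,\qquad \mathcal A^*y+S=C,\qquad X\succeq0,\quad S\succeq0,\quad XS=0. \tag{1.3}$$

Chan and Sun [10, Theorem 3.11] proved that a KKT point is strongly regular in the sense of Robinson [21] if and only if it is primal and dual constraint nondegenerate. Strict complementarity, $X+S\succ0$, is not needed. For one generic instance this makes no difference, because nondegeneracy and strict complementarity both hold generically [1]. It matters once the data move, since the rank of the solution can change only where strict complementarity fails. In linear programming such points are the pivots, and there the primal or the dual solution jumps. The theorem of Chan and Sun leaves room for a different behavior in SDP, and so we ask:

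*Can strong regularity hold on an entire parametric family of SDP problems, through all changes of rank, and with what modulus?*

The answer depends on the integer

$$k^*(m):=\min_{j\ge1}|m+1-T_j|. \tag{1.4}$$

Take any $\ell$-Lipschitz family indexed by $[0,1]^k$, and add one Gaussian perturbation of size $\sigma$ to its data, the same for all parameter values. Let $c=1+\min\{k^*(m),k^*(N-m)\}$ and $k<c$. We prove that, outside an event of probability $\eta$, a perturbed family whose data and solutions obey a prescribed bound $R$ is strongly regular everywhere. Its modulus, and the Lipschitz constant of its solution map, are at most

$$\kappa=\Big(\frac{(nR\ell/\sigma)^{c}}{\eta}\Big)^{\alpha/(c-k)}, \tag{1.5}$$

where $\alpha$ is an absolute constant (Theorem 4.4). This is a polynomial bound if $k$ is fixed or if $k\le c/2$. The threshold is usually large: for each integer $k\ge1$, fewer than $4nk$ of the $N-1$ values of $m$ have $c\le k$.

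The rule also applies to a structured problem whose constraints are left untouched. For the MaxCut relaxation [14] we perturb only the objective. We obtain (1.5) with $c=1+k^*(n)$, without $R$ and without any hypothesis on the solutions (Theorem 4.5). In both settings the conclusion is false for $k=c$ (Theorem 4.6). For example, on graphs with 1000 vertices the rule holds with 11 parameters and fails with 12. On graphs with 989 vertices it already fails with one parameter.

The model for these statements is the non-crossing rule of von Neumann and Wigner [24]. With the single constraint $\operatorname{tr}X=1$, problem (1.1) computes the smallest eigenvalue of $C$, and $k^*(1)=1$ is the number of parameters for which this eigenvalue generically stays simple. Shapiro and Fan [22] developed such transversality arguments for eigenvalue optimization. The triangular numbers enter SDP through the rank bounds of Pataki [20] and of [1].

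One-parameter SDP problems have been studied through their optimal partitions [16, 18], and Bellon et al. [5] classify the local behaviors of the solution trajectory, discontinuities among them. The tracking method of [4] assumes nondegeneracy and strict complementarity along the whole path, which forces the rank to be constant. Smoothed analysis, introduced by Spielman and Teng [23], bounds the number of pivots of a parametric linear program; see [3] for a recent account. For SDP, the optimal rank of a Gaussian instance is studied in [2], and the smoothed complexity of exact feasibility in [26]. The dimension count closest to ours appears in the analysis of low-rank factorizations [8], and its quantitative form [11] requires a triangular number that exceeds $m$ by a constant factor. To our knowledge, no earlier result bounds the modulus of strong regularity uniformly over a family in which the rank changes.

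The main step is an estimate for the probability that an instance is within $\theta$ of a degenerate one (Theorem 3.4). Its exponent in $\theta$ must exceed $c-1$, while its constant may only be a polynomial to the power $c$. General estimates for tubes around algebraic sets [9] involve the degree, and degrees in SDP grow exponentially [19]. We use the monotonicity of the KKT system in their place.

The paper proceeds as follows. Section 2 relates the generalized Jacobian of the KKT system to two nondegeneracy margins. Section 3 proves the probability estimate. Section 4 contains the main theorems and their sharpness, and Section 5 draws consequences for algorithms. Section 6 concludes.

## 2. Generalized Jacobians and Nondegeneracy Margins.

We use the Frobenius norm on $\mathcal S^n$ and, unless stated otherwise, the operator norm for linear maps. The symbol $O(\cdot)$ hides absolute constants only. For a subspace $V\subseteq\mathbb R^n$ with orthogonal projector $E$, let $\mathcal S^V$ be the space of symmetric matrices with range in $V$. Then

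$$\operatorname{dist}(H,\mathcal S^V)=\|H-EHE\|\le\sqrt2\,\|(I-E)H\|. \tag{2.1}$$

Let $P$ be the orthogonal projector onto $L:=\ker\mathcal A$, and let $Q=I-P$. Choose $Y$ with $\mathcal AY=b$ and put $D=QY-PC$. Let $\Pi$ be the metric projector onto the positive semidefinite cone. The complementary pairs in (1.3) are exactly the pairs $X=\Pi(Z)$, $S=\Pi(-Z)$ with $Z\in\mathcal S^n$. Hence (1.3) is equivalent to

$$F_P(Z):=Q\,\Pi(Z)-P\,\Pi(-Z)=D. \tag{2.2}$$

We call $(P,D)$ an *instance* and a solution $Z$ of (2.2) a KKT point. The distance between two instances is $\|P-P'\|+\|D-D'\|$. The substitution $(P,D,Z)\mapsto(Q,-D,-Z)$ exchanges the primal and dual problems, and replaces $m$ by $N-m$.

For the increments between two points $Z$ and $Z'$ one has $\langle\Delta F_P,\Delta Z-\Delta F_P\rangle=-\langle\Delta X,\Delta S\rangle\ge0$. Also $F_P(Z)=X-P(X+S)$. Therefore

$$\|\Delta F_P\|^2\le\langle\Delta F_P,\Delta Z\rangle,\qquad \|F_P(Z)-F_{P'}(Z)\|\le\|P-P'\|\,\|Z\|. \tag{2.3}$$

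In particular, $F_P$ is monotone and nonexpansive, and $F_P(0)=0$.

Define

$$d(P,S):=\min\{\|SH\|:\ PH=H,\ \|H\|=1\}.$$

We call $d(P,S)$ the *dual margin* and $d(Q,X)$ the *primal margin* of $Z$. Both are 1-Lipschitz in $Z$. The orthogonal complement of the lineality space of the tangent cone at $S$ is $\{H:SH=0\}$. So dual constraint nondegeneracy [10, Definition 3.2] means $d(P,S)>0$. Likewise, primal constraint nondegeneracy means $d(Q,X)>0$.

We recall two facts about a continuous piecewise linear function $g:\mathbb R\to\mathbb R$, applied to $Z$ through its eigenvalues $\lambda_i$ [6]. The map $Z\mapsto g(Z)$ has the same Lipschitz constant as $g$. If no $\lambda_i$ is a breakpoint, this map is differentiable, and its derivative is diagonal in the orthonormal basis of $\mathcal S^n$ formed from the eigenvectors of $Z$. The entry indexed by $(i,j)$, $i\le j$, is the mean of $g'$ between $\lambda_i$ and $\lambda_j$.

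**Lemma 2.1.** *Let $\mathcal V$ be a self-adjoint operator on $\mathcal S^n$ with $0\preceq\mathcal V\preceq I$, and let $J=Q\mathcal V+P(I-\mathcal V)$. Then*

$$\langle H,JH\rangle=\langle QH,\mathcal VQH\rangle+\langle PH,(I-\mathcal V)PH\rangle\ge0. \tag{2.4}$$

*Moreover, in any orthonormal basis of $\mathcal S^n$,*

$$\det(Q\operatorname{Diag}\xi+P\operatorname{Diag}\zeta)=\sum_{B\subseteq\{1,\dots,N\}}c_B\prod_{i\in B}\xi_i\prod_{i\notin B}\zeta_i\quad\text{with all } c_B\ge0. \tag{2.5}$$

*Proof.* The two mixed terms in $\langle H,JH\rangle$ cancel, which gives (2.4). The expansion (2.5) follows from multilinearity in the columns. Its coefficient $c_B$ is $\det J$ for the coordinate projector $\mathcal V$ onto $B$. This determinant is nonnegative by (2.4). □

**Proposition 2.2.** *Let $R\ge1$ and $0<\theta\le1$. Let $\bar Z$ be a KKT point of $(P,D)$ with $\|\bar Z\|\le R$ and with both margins at least $\theta$. Then $\bar Z$ is strongly regular, and $\|J^{-1}\|\le(R/\theta)^2$ for every $J$ in Clarke's generalized Jacobian $\partial F_P(\bar Z)$. Furthermore,*

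$$\|F_P(Z)-D\|\ge\Big(\frac{\theta}{4R}\Big)^2\min\Big\{\|Z-\bar Z\|,\frac\theta2\Big\}\qquad\forall\,Z\in\mathcal S^n. \tag{2.6}$$

*Proof.* Strong regularity follows from the theorem of Chan and Sun. Every element of $\partial F_P(Z)$ has the form in Lemma 2.1 with $\mathcal V\in\partial\Pi(Z)$.

For nonsingular $Z$, let $x_i=\max\{\lambda_i,0\}$. The diagonal entries of $\mathcal V=\Pi'(Z)$ are $(x_i+x_j)/(|\lambda_i|+|\lambda_j|)$, and these are at least $(x_i^2+x_j^2)/(2\|Z\|^2)$. Together with the same estimate for $I-\mathcal V$, this gives

$$\|Z\|^2\langle H,\mathcal VH\rangle\ge\|XH\|^2,\qquad \|Z\|^2\langle H,(I-\mathcal V)H\rangle\ge\|SH\|^2 .$$

These inequalities pass to limits and convex combinations, so they hold for every $Z$ and every $\mathcal V\in\partial\Pi(Z)$. By (2.4), $\langle H,JH\rangle\ge(\theta/R)^2\|H\|^2$ at $\bar Z$.

On the ball of radius $\theta/2$ about $\bar Z$, the same bound holds with the constant $(\theta/4R)^2$. The mean value theorem [12, Proposition 2.6.5] then gives $\langle F_P(Z)-D,Z-\bar Z\rangle\ge(\theta/4R)^2\|Z-\bar Z\|^2$ on this ball. Monotonicity of $F_P$ along rays from $\bar Z$ gives (2.6). □

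## 3. The Probability of Near Degeneracy.

We treat two settings together.

- **(G)** $\mathcal P$ is the set of all orthogonal projectors of rank $N-m$ on $\mathcal S^n$, and $dP$ is its invariant probability measure.
- **(M)** $m=n$, and $\mathcal P$ consists of the single projector onto the matrices with zero diagonal.

Let $R,\Lambda\ge1$. A probability density $\rho$ on $\mathcal P\times\mathcal S^n$ is called *$(R,\Lambda)$-smooth* if it is positive and $\log\rho$ is $\Lambda$-Lipschitz on $\{\|D\|\le3R\}$. An instance is called *$(\theta,R)$-degenerate* if there is a $Z$ with

$$\|Z\|\le R,\qquad\|F_P(Z)-D\|\le\theta,\qquad d(P,\Pi(-Z))\le\theta. \tag{3.1}$$

Define $r$, $p$ and $q$ by

$$T_r\le m<T_{r+1},\qquad p=m+1-T_r,\qquad q=T_{r+1}-m .$$

Then $1\le r<n$, $p+q=r+2$, and $1+k^*(m)=\min\{p+1,q\}$. Throughout this section, $c$ is an integer with $1\le c\le\min\{p+1,q\}$, the density $\rho$ is $(R,\Lambda)$-smooth, and

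$$K:=10nR\Lambda,\qquad a:=1/K .$$

Degeneracy arises in two ways. Either $S$ has $r+1$ small eigenvalues, which will cost $q$ small factors, or $L$ nearly meets $\mathcal S^V$ for an $r$-dimensional space $V$ on which $S$ is small, which will cost $p$. In the second case the solutions form a segment, and this supplies one more factor.

The first lemma counts approximate solutions by an integral. It is in the spirit of Hadwiger's formula for the Wills functional [15].

**Lemma 3.1.** *Fix an instance $(P,D)$ and $\Delta>0$. For $w\in\mathcal S^n$, let $Z(w)$ be the unique solution of $F_P(Z)+a(Z-w)=D$, and let $v(w)=Z(w)-w$. Let $\varphi$ be the probability density on $\mathcal S^n$ proportional to $\exp(-\|v\|/\Delta)$.*

*Suppose that $Z_1,\dots,Z_\nu$ satisfy $\|F_P(Z_l)-D\|\le a\Delta$ and are at mutual distance at least $4N\Delta$. If a Borel set $\mathcal Z$ contains all points within $2N\Delta$ of some $Z_l$, then*

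$$\int\varphi(v(w))\,\mathbf 1\{Z(w)\in\mathcal Z,\ \|v(w)\|\le3N\Delta\}\,dw\ \ge\ \frac{\nu}{2e}.$$

*Proof.* The map $Z(\cdot)$ is the resolvent of a continuous monotone map. So it is well defined, and both $Z(\cdot)$ and $v(\cdot)$ are nonexpansive [17].

Put $w_l=Z_l+(F_P(Z_l)-D)/a$. Then $Z(w_l)=Z_l$ and $\|v(w_l)\|\le\Delta$. Since $\|w_l-w_{l'}\|\ge\|Z_l-Z_{l'}\|$, the open balls of radius $2N\Delta$ about the $w_l$ are disjoint. On the $l$th ball the indicator equals one and $\varphi(v(w))\ge e^{-1}\varphi(w-w_l)$. Under $\varphi$ the mean of $\|v\|$ is $N\Delta$. By Markov's inequality, each ball contributes at least $1/(2e)$. □

Let $s(Z)$ be the $(r+1)$st smallest eigenvalue of $\Pi(-Z)$, and let $\gamma(Z)=\min_i|\lambda_i(Z)|$. Both functions are 1-Lipschitz. For $0<u\le1$, let $g_u(t)=t$ for $t\ge0$ and $g_u(t)=ut$ for $t<0$. For nonsingular $Z$ put

$$\Omega_u(P,Z):=\rho\big(P,F_P(g_u(Z))\big)\,\det\big(F_P'(Z)+aI\big).$$

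The next lemma moves eigenvalues away from zero, as in Wegner's estimate for random operators [25].

**Lemma 3.2.** *Let $0<u\le1$ and $0<\delta\le a$. Let $\mathcal Y_{u,\delta}$ be the set of all $Z$ such that*

$$\|g_u(Z)\|\le2R,\qquad s(Z)<3a\ \text{ unless } u=1,\qquad \gamma(Z)<3\delta\ \text{ unless }\delta=a .$$

*Then*

$$u^{N-m}\int_{\mathcal P}\int_{\mathcal Y_{u,\delta}}\Omega_u(P,Z)\,dZ\,dP\ \le\ e\,u^q\,\delta/a .$$

*Proof.* Let $g$ be the piecewise linear function with $g(0)=0$ and with slope $a/\delta$ on $(-3\delta,3\delta)$, slope $u$ on $(-\infty,-3a)$, and slope $1$ elsewhere. Then $|g-g_u|\le6a$. The map

$$\Psi(Z):=F_P(g(Z))+a\,g(Z)$$

is Lipschitz. It is injective, because $g$ is increasing and $F_P+aI$ is strongly monotone. On $\mathcal Y_{u,\delta}$ we have $\|\Psi(Z)-F_P(g_u(Z))\|\le9nRa\le1/\Lambda$. Both points have norm at most $3R$, so

$$\rho(P,F_P(g_u(Z)))\le e\,\rho(P,\Psi(Z)). \tag{3.2}$$

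For almost every $Z$, both $F_P'(Z)+aI$ and $\Psi'(Z)$ have the form $Q\operatorname{Diag}\xi+P\operatorname{Diag}\zeta$ in the eigenvector basis. For the first operator, $\xi_{ij}$ and $\zeta_{ij}$ are the means of $\mathbf 1_{t>0}+a$ and $\mathbf 1_{t<0}+a$ between $\lambda_i$ and $\lambda_j$. For the second, they are the means of the same functions multiplied by $g'$. Let $\mu_{ij}$ be the least slope of $g$ between $\lambda_i$ and $\lambda_j$. By (2.5),

$$\det\Psi'(Z)\ge\Big(\prod_{i\le j}\mu_{ij}\Big)\det(F_P'(Z)+aI).$$

Every $\mu_{ij}$ is at least $u$, and it is at least $1$ when $\lambda_i,\lambda_j>-3a$. If $u<1$, there are at least $T_{r+1}$ such pairs. If $\delta<a$, some diagonal pair among them has $\mu_{ii}=a/\delta$. The product is therefore at least $u^{N-T_{r+1}}a/\delta$.

Combine this with (3.2). The change of variables $D=\Psi(Z)$ shows that $\iint\rho(P,\Psi(Z))\det\Psi'(Z)\,dZ\,dP\le1$, and the lemma follows. □

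The following lemma is the only place in this section where (G) and (M) differ. We use the standard fact that two subspaces of equal dimension, whose projectors are at distance $\varepsilon$, are related by an orthogonal map within $\sqrt2\,\varepsilon$ of the identity.

**Lemma 3.3.** *Let $M\ge n$. Let $(P,U)\in\mathcal P\times\mathrm O(n)$ have a positive density, with respect to the invariant measure, whose logarithm is $M$-Lipschitz. Fix an $r$-dimensional subspace $V_0\subseteq\mathbb R^n$ and $\varepsilon>0$. The probability that $L$ contains a unit matrix $H$ with $\operatorname{dist}(H,\mathcal S^{UV_0})\le\varepsilon$ is at most*

$$M^{O(c)}\big(\varepsilon\log(2+1/\varepsilon)\big)^{c-1}.$$

*Proof.* We may assume that $c\ge2$ and that $\varepsilon$ is less than a sufficiently large negative power of $M$. Write $V=UV_0$, and let $\mathcal E$ be the event in question.

We first represent the random subspace by a matrix $W$ with rows $w_1,\dots,w_m$.

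- In (G), condition on $U$. Let $W$ be $m\times N$, put $L=\ker W$, and let $z_i$ be the projection of $w_i$ onto $\mathcal S^V$.
- In (M), let $W$ be $n\times r$, put $V=\operatorname{range}W$, and let $z_i=w_iw_i^T\in\mathcal S^r$.

In both cases $z_i$ depends only on $w_i$ and lies in a space of dimension $T_r$.

For a standard Gaussian $W$, the subspace is uniformly distributed and is independent of the singular values of $W$. Let $f(W)$ be the Gaussian density times the given (conditional or marginal) density of the subspace. Let $\mathcal W$ be the set on which all singular values lie in $[1/(4N^2),2N]$.

The set $\mathcal W$ has Gaussian probability at least $1/2$. For the upper bound, use $\mathbb E\|W\|_F^2\le N^2$. For the lower bound, use the distance from each row (in (M), each column) to the span of the others. By independence,

$$\Pr(\mathcal E)\le2\int_{\mathcal E\cap\mathcal W}f .$$

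Moreover, $f$ varies by at most a factor $e$ on each cube of side $\beta=M^{-O(1)}$ that meets $\mathcal W$, for a suitable $\beta$.

On $\mathcal E\cap\mathcal W$ there is a unit vector $\widetilde H$ with

$$\sum_i\langle z_i,\widetilde H\rangle^2\le\varepsilon_1^2,\qquad\varepsilon_1=N^{O(1)}\varepsilon .$$

In (G), normalize the projection of $H$ onto $\mathcal S^V$. In (M), write that projection as $WH'W^T$ and normalize $H'$.

For an index set $I$ of size $m-(c-1)$, let $H_I$ be a unit vector that minimizes $\sum_{i\in I}\langle z_i,\cdot\rangle^2$, chosen as a measurable function of the rows in $I$. We claim that on $\mathcal E\cap\mathcal W$ some $I$ satisfies

$$|\langle z_i,H_I\rangle|\le\varepsilon_2:=3m\varepsilon_1\qquad\text{for all } i. \tag{3.3}$$

The vectors $z_i'=z_i-\langle z_i,\widetilde H\rangle\widetilde H$ span a space of dimension at most $T_r-1=m-p\le m-(c-1)$. Among them choose a basis of maximal volume, and let $I$ contain its indices. By Cramer's rule, every $z_i'$ is a combination of the $z_l'$, $l\in I$, with coefficients in $[-1,1]$. Hence

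$$|\langle z_i,H_I\rangle|\le\varepsilon_1+\sum_{l\in I}\big(|\langle z_l,H_I\rangle|+|\langle z_l,\widetilde H\rangle|\big)\le\varepsilon_1+2\sqrt m\,\varepsilon_1,$$

which proves the claim.

Now fix $I$ and the rows in $I$. Tile the space of the other $c-1$ rows by cubes of side $\beta$. In (M), align the cubes with the eigenvectors of $H_I$. Consider a cube containing a point of $\mathcal W$ at which (3.3) holds. We bound, for each $i\notin I$, the fraction of values of $w_i$ in this cube that satisfy (3.3).

In (G) the condition describes a slab, and the fraction is $O(\varepsilon_2/\beta)$.

In (M), summing (3.3) gives $|\langle W^TW,H_I\rangle|\le n\varepsilon_2$. The eigenvalues of $W^TW$ lie between $N^{-O(1)}$ and $N^{O(1)}$, and $\|H_I\|=1$. So $H_I$ has a positive and a negative eigenvalue, both of modulus at least $N^{-O(1)}$. Fix all coordinates of $w_i$ except the two that correspond to these eigenvalues. After a linear substitution with Jacobian at least $N^{-O(1)}$, the condition becomes

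$$|xy-\text{const}|\le\varepsilon_2,\qquad |x|,|y|\le6N .$$

This set has area $O(\varepsilon_2\log(N/\varepsilon_2))$.

In both cases the fraction is at most $M^{O(1)}\varepsilon\log(2+1/\varepsilon)$ for each of the $c-1$ rows. Sum over the cubes, integrate over the rows in $I$, and sum over the at most $m^{c-1}$ sets $I$. □

We can now prove the main estimate.

**Theorem 3.4.** *In setting* (G) *or* (M)*, let $(P,D)$ have an $(R,\Lambda)$-smooth density, and let $c$ be an integer with $1\le c\le1+k^*(m)$. For every $\theta>0$,*

$$\Pr\{(P,D)\text{ is }(\theta,R)\text{-degenerate}\}\le(nR\Lambda)^{O(c)}\,\theta^{\,c-1/2}.$$

*Proof.* We may assume that $16N\theta\le a^2$, since otherwise the bound is trivial. Let $\mathcal U$ be the set of numbers $2^{-i}$, $i\ge0$, that are at least $16N\theta/a^2$. For $u\in\mathcal U$ put

$$\vartheta=\theta/u,\qquad\Delta=2\vartheta/a,\qquad h=8N\Delta\le a .$$

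Let $\mathcal D_u$ be the set of numbers $2^{-i}a$, $i\ge0$, that are at least $h$. There are $O(\log^2(1/\theta))$ pairs $(u,\delta)$ with $u\in\mathcal U$ and $\delta\in\mathcal D_u$. For each pair define

$$\mathcal Y'_{u,\delta}=\{Z\in\mathcal Y_{u,\delta}:\ s(Z)\ge a/2\ \text{ unless }u=\min\mathcal U\},$$

$$\mathcal Z_{u,\delta}(P)=\{Z\in\mathcal Y'_{u,\delta}:\ d(P,\Pi(-Z))\le h\}.$$

*Step 1: choice of scales.* Let $Z^*=X^*-S^*$ satisfy (3.1), and let $H\in L$ be a unit matrix with $\|S^*H\|\le\theta$. Let $u$ be the smallest element of $\mathcal U$ with $s(Z^*)\le2au$, or $u=1$ if there is none. Rescale the dual problem by setting

$$\widehat Z=X^*-S^*/u,\qquad \widehat D=(Q+uP)^{-1}D .$$

Since $F_P\circ g_u=(Q+uP)F_P$, we have

$$\|F_P(\widehat Z)-\widehat D\|\le\vartheta,\qquad\|\Pi(-\widehat Z)H\|\le\vartheta .$$

Also $s(\widehat Z)\le2a$ unless $u=1$, and $s(\widehat Z)>a$ unless $u=\min\mathcal U$.

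Let $\delta$ be the largest element of $\mathcal D_u$ with $\delta\le\gamma(\widehat Z)$, or $\delta=\min\mathcal D_u$ if there is none. Then $\gamma(\widehat Z)<2\delta$ unless $\delta=a$.

*Step 2: many approximate solutions.* We construct at least $\delta/(2h)$ points $Z_l$ at mutual distance at least $h/2$ such that

$$\Pi(-Z_l)=\Pi(-\widehat Z),\qquad\|Z_l-\widehat Z\|\le\delta/2,\qquad\|F_P(Z_l)-\widehat D\|\le2\vartheta .$$

If $\delta<2h$, the single point $\widehat Z$ suffices. Otherwise $\delta\le\gamma(\widehat Z)$. Let $E$ be the projector onto the range of $X^*$, and put $H_1=EHE$. By (2.1),

$$\|H-H_1\|\le\sqrt2\,\vartheta/\delta\le1/2 .$$

For $|t|\le\delta/2$, the matrix $\widehat Z+tH_1$ has positive part $X^*+tH_1$ and the same negative part as $\widehat Z$. Its image under $F_P$ differs from $F_P(\widehat Z)$ by $tQ(H_1-H)$, which has norm at most $\vartheta$. Take values of $t$ spaced by $h$.

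By Step 1, every point within $h/4=2N\Delta$ of some $Z_l$ belongs to $\mathcal Z_{u,\delta}(P)$. Lemma 3.1, applied to $(P,\widehat D)$, now shows that the indicator of $(\theta,R)$-degeneracy is at most

$$\sum_{u,\delta}\frac{4eh}{\delta}\int\varphi(v(w))\,\mathbf 1\{Z(w)\in\mathcal Z_{u,\delta}(P),\ \|v(w)\|\le h\}\,dw. \tag{3.4}$$

Here $\widehat D$, $h$, $\varphi$, $Z(w)$ and $v(w)$ depend on $u$.

*Step 3: integration.* Integrate one term of (3.4) against $\rho\,dD\,dP$. We have $dD=u^{N-m}d\widehat D$. The map

$$(Z,v)\mapsto(\widehat D,w)=(F_P(Z)+av,\ Z-v)$$

is a Lipschitz bijection with Jacobian $\det(F_P'(Z)+aI)$. On the domain of integration,

$$\|D-F_P(g_u(Z))\|\le a\|v\|\le1/\Lambda .$$

Integrating out $v$, we find that the term contributes at most

$$\frac{4e^2h}{\delta}\;u^{N-m}\int_{\mathcal P}\int_{\mathcal Z_{u,\delta}(P)}\Omega_u(P,Z)\,dZ\,dP. \tag{3.5}$$

*Step 4: removal of the condition on the margin.* We claim that

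$$\int_{\mathcal P}\int_{\mathcal Z_{u,\delta}(P)}\Omega_u\ \le\ K^{O(c)}\Big(\frac\theta u\log\frac1\theta\Big)^{c-1}\int_{\mathcal P}\int_{\mathcal Y'_{u,\delta}}\Omega_u. \tag{3.6}$$

This is trivial if $u=\min\mathcal U$, because then $\theta/u\ge K^{-O(1)}$.

Otherwise, replace $Z$ by $UZU^T$ and average over $U\in\mathrm O(n)$. This leaves $\mathcal Y'_{u,\delta}$ and $dZ$ unchanged. Fix a nonsingular $Z\in\mathcal Y'_{u,\delta}$. The function $(P,U)\mapsto\log\Omega_u(P,UZU^T)$ is $K^{O(1)}$-Lipschitz. For the factor $\rho$ this follows from (2.3). For the determinant it follows from $\|(F_P'+aI)^{-1}\|\le1/a$, a consequence of (2.4).

Let $V_0$ be spanned by eigenvectors for the $r$ smallest eigenvalues of $\Pi(-Z)$. The other eigenvalues are at least $a/2$. So, by (2.1), the condition $d(P,U\Pi(-Z)U^T)\le h$ implies that $L$ contains a unit matrix within $3h/a$ of $\mathcal S^{UV_0}$. Since $h/a=16N\theta/(ua^2)$, Lemma 3.3 gives (3.6).

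Finally, combine (3.5), (3.6) and Lemma 3.2. The factors $\delta$ cancel. Since $q\ge c$, each pair $(u,\delta)$ contributes at most

$$K^{O(c)}(\theta/u)^c\,u^q\log^{c-1}(1/\theta)\ \le\ K^{O(c)}\theta^c\log^{c-1}(1/\theta).$$

Sum over the pairs, and use $\log^{c+1}(1/\theta)\le(2c+2)^{c+1}\theta^{-1/2}$ and $c\le n$. □

## 4. Strong Regularity of Parametric Families.

The parameter $t$ ranges over $[0,1]^k$, equipped with the maximum norm.

**Definition 4.1.** *A family of instances $(P_t,D_t)$ is $\kappa$-regular if, for every $t$, it has exactly one KKT point $Z_t$, this point is strongly regular, and*

(i) *$\|J^{-1}\|\le\kappa$ for all $J\in\partial F_{P_t}(Z_t)$;*

(ii) *$\|Z-Z_t\|\le\kappa\|F_{P_t}(Z)-D_t\|$ whenever $\|Z-Z_t\|\le\|Z_t\|$;*

(iii) *$\|Z_t-Z_{t'}\|\le\kappa\|t-t'\|_\infty$ for all $t'$.*

Let $R,\ell\ge1$ and $0<\sigma\le1$. We consider two models.

*The general model.* The maps $t\mapsto\bar{\mathcal A}_t,\bar Y_t,\bar C_t$ are $\ell$-Lipschitz and bounded by $R$ in the Frobenius norm. The perturbed data are

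$$\mathcal A_t=\bar{\mathcal A}_t+\sigma W,\qquad Y_t=\bar Y_t+\sigma G_1,\qquad C_t=\bar C_t+\sigma G_2,\qquad b_t=\mathcal A_tY_t. \tag{4.1}$$

Here $W:\mathcal S^n\to\mathbb R^m$ and $G_1,G_2\in\mathcal S^n$ are independent standard Gaussians that do not depend on $t$. The perturbed family is called *$R$-bounded* if the following hold for every $t$: the $m$ singular values of $\mathcal A_t$ are at least $1/R$; $\|Y_t\|\le R$ and $\|C_t\|\le R$; and there is a KKT point with $\|Z\|\le R$.

*The MaxCut model.* The map $t\mapsto\bar C_t$ is $\ell$-Lipschitz with $\|\bar C_t\|\le1$. For a standard Gaussian $G\in\mathcal S^n$, the problem is

$$\min\ \langle\bar C_t+\sigma G,X\rangle\quad\text{s.t.}\quad X_{11}=\dots=X_{nn}=1,\quad X\succeq0. \tag{4.2}$$

**Lemma 4.2.** *In the general model, for each fixed $t$, the instance $(P_t,D_t)$ has an $(R,\Lambda)$-smooth density with $\Lambda=(nR/\sigma)^{O(1)}$.*

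*Proof.* We omit $t$. Given $P$, the matrix $D$ is Gaussian with mean $Q\bar Y-P\bar C$ and covariance $\sigma^2I$. The logarithm of this conditional density is $O(R^2/\sigma^2)$-Lipschitz on $\{\|D\|\le3R\}$.

It remains to treat the density of $P$. Fix $P_0$ with range $L_0$, and put

$$\psi(B)=\log\mathbb E\big[\exp\langle B,W\rangle\ \big|\ \ker W=L_0\big].$$

For an orthogonal map $\mathcal O$ of $\mathcal S^n$, the density of $P$ at $\mathcal OP_0\mathcal O^T$ is a constant times $\exp\psi(\bar{\mathcal A}\mathcal O/\sigma)$. The function $\psi$ is convex and nonnegative. Since $\|W\|_F$ is independent of $\ker W$, Gaussian concentration gives

$$\psi(B)\le N\|B\|_F+\|B\|_F^2/2 .$$

Hence $\psi$ is $(2N+2R/\sigma)$-Lipschitz on the ball of radius $R/\sigma$, and the claim follows. □

In the MaxCut model the right hand side is not random. Diagonal congruences make up for this.

**Lemma 4.3.** *In the MaxCut model, fix $t$, and let $R\ge1$ and $c=1+k^*(n)$. The instance* (4.2) *is $(\theta,R)$-degenerate with probability at most $(nR/\sigma)^{O(c)}\theta^{c-1/2}$.*

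*Proof.* Let $C=\bar C_t+\sigma G$. Independently of $G$, draw independent numbers $b_1,\dots,b_n$ with density proportional to $\exp(-4n|b_i-1|)$. Let $\Gamma$ be the diagonal matrix whose $i$th entry is the square root of the point of $[1/2,2]$ nearest to $b_i$. Put

$$D'=\operatorname{Diag}b-\Gamma^{-1}(PC)\Gamma^{-1}.$$

The density of $D'$ is the product of three factors: the density of $b$, the number $(\det\Gamma)^{n-1}$, and the Gaussian density of $PC$ at $-\Gamma(PD')\Gamma$. It is therefore $(2R,\Lambda)$-smooth in setting (M), with $\Lambda=(nR/\sigma)^{O(1)}$.

With probability at least $1/2$, all $b_i$ lie in $[1/2,2]$. In that event, substitute

$$(X,S,H)\mapsto(\Gamma X\Gamma,\ \Gamma^{-1}S\Gamma^{-1},\ \Gamma H\Gamma).$$

This shows that $(P,D')$ is $(4\theta,2R)$-degenerate whenever (4.2) is $(\theta,R)$-degenerate. Apply Theorem 3.4. □

We are ready to state the main results.

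**Theorem 4.4.** *There is an absolute constant $\alpha$ with the following property. In the general model, let*

$$c=1+\min\{k^*(m),\,k^*(N-m)\},\qquad k<c,\qquad0<\eta<1,$$

*and let $\kappa$ be given by* (1.5)*. Then the probability that the perturbed family is $R$-bounded but not $\kappa$-regular is at most $\eta$.*

*Proof.* Suppose that the family is $R$-bounded. Then

$$\|P_t-P_{t'}\|=\|\mathcal A_t^\dagger(\mathcal A_t-\mathcal A_{t'})P_{t'}\|\le R\ell\|t-t'\|_\infty .$$

So $t\mapsto(P_t,D_t)$ is $\ell'$-Lipschitz with $\ell'=5R^2\ell$.

Let $0<\theta\le1/2$. Fix a grid of at most $(2\ell'R/\theta)^k$ points that comes within $\theta/(\ell'R)$ of every parameter value. Suppose that, for some $t$, a KKT point $Z$ with $\|Z\|\le R$ has dual margin at most $\theta$, attained at $H$. Let $t'$ be a nearest grid point. By (2.3), the residual of $Z$ at $t'$ is at most $\theta$. The matrix $H'=P_{t'}H$ satisfies $\|H'\|\ge1/2$ and $\|SH'\|\le2\theta$. Thus the instance at $t'$ is $(4\theta,R)$-degenerate.

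If instead the primal margin is at most $\theta$, the same argument applies to $(Q_{t'},-D_{t'})$, with $N-m$ in place of $m$. By Lemma 4.2 and Theorem 3.4, the probability that one of these events occurs at some grid point is at most

$$2(2\ell'R/\theta)^k\,(nR/\sigma)^{O(c)}\,\theta^{c-1/2}\ \le\ (nR\ell/\sigma)^{O(c)}\,\theta^{(c-k)/2}. \tag{4.3}$$

This is at most $\eta$ for a choice of $\theta$ with

$$1/\theta\le\big((nR\ell/\sigma)^c/\eta\big)^{O(1)/(c-k)}.$$

Outside this event, Proposition 2.2 applies at every $t$. It gives strong regularity and (i). Inequality (2.6) gives uniqueness, and (ii) with the constant $32(R/\theta)^3$.

Finally, $\|F_{P_t}(Z_{t'})-D_t\|\le R\ell'\|t-t'\|_\infty$. By (2.6), property (iii) holds for all $t'$ near $t$, with the constant $16\ell'R^3/\theta^2$. It then holds on the whole cube, which is convex. All these constants are at most $\kappa$ if $\alpha$ is large enough. □

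**Theorem 4.5.** *There is an absolute constant $\alpha$ with the following property. In the MaxCut model, let $c=1+k^*(n)$, $k<c$ and $0<\eta<1$. With probability at least $1-\eta$, the family* (4.2) *is $\kappa$-regular with*

$$\kappa=\big((n\ell/\sigma)^c/\eta\big)^{\alpha/(c-k)}.$$

*Proof.* Problem (4.2) and its dual are strictly feasible, so KKT points exist. At a KKT point,

$$\|X\|\le n,\qquad \operatorname{tr}S=\langle I-X,S\rangle=\langle I-X,C\rangle\le n\|C\| .$$

Since $\mathbb E\|G\|^{2c}\le(N+2c)^c$, with probability at least $1-\eta/2$ all KKT points of the family have norm at most

$$R:=n\big(2+\sqrt{N+2c}\;(2/\eta)^{1/(2c)}\big).$$

The primal margin is at least one. Indeed, for diagonal $H$ we have $\|XH\|^2\ge\sum_iX_{ii}^2H_{ii}^2=\|H\|^2$.

For the dual margin, repeat the proof of Theorem 4.4 with $\ell'=\ell$, with Lemma 4.3 in place of Theorem 3.4, and with $\eta/2$ in place of $\eta$. Since $R^c\le n^{O(c)}\eta^{-1/2}$, the resulting bound has the stated form. □

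The thresholds cannot be raised, even at the level of uniqueness.

**Theorem 4.6.** *Let $c$ be as in Theorem 4.4 or Theorem 4.5. In the corresponding model there is a smooth family with $k=c$ parameters such that, with probability tending to one as $\sigma\to0$, some perturbed instance has more than one KKT point. In the general model, $R$ can be chosen so that the perturbed family is also $R$-bounded with probability tending to one.*

*Proof.* By primal-dual symmetry we may assume that $c=1+k^*(m)$. If $c=q$, put $j=r+1$ and $\nu=q$. Otherwise $c=p+1<q$, and we put $j=r$ and $\nu=1$. In this second case $2p\le r$, so $r\ge2$. In both cases

$$c-\nu=m+\nu-T_j,\qquad 0\le c-\nu\le j(n-j),\qquad \nu<T_j .$$

Let $\mathcal I$ be the set of pairs $(P,Z)$ such that $Z$ is nonsingular, its positive eigenspace $V$ has dimension $j$, and

$$\dim(L\cap\mathcal S^V)=\nu,\qquad \{H\in L\cap\mathcal S^V:H\succeq0\}=\{0\},\qquad L^\perp\cap\mathcal S^{V^\perp}=\{0\}. \tag{4.4}$$

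We claim that this semialgebraic set has codimension at most $c-\nu$ in $\mathcal P\times\mathcal S^n$.

In setting (G), fix $Z$. The first condition in (4.4) defines a submanifold of $\mathcal P$ of codimension $\nu(m+\nu-T_j)=c-\nu$. The other two conditions are open on this submanifold. They hold for $L=L_1\oplus L_2$, where $L_1$ is a $\nu$-dimensional space of traceless matrices in $\mathcal S^V$ and

$$\mathcal S^{V^\perp}\subseteq L_2\subseteq(\mathcal S^V)^\perp .$$

A space $L_2$ of the required dimension $N-T_j-(c-\nu)$ exists because $c-\nu\le j(n-j)$.

In setting (M), write $V=\operatorname{range}W$, where $W$ has rows $w_i\in\mathbb R^j$. The last two conditions in (4.4) hold if no row is zero. The first says that the matrices $w_iw_i^T$ span a subspace of codimension $\nu$ in $\mathcal S^j$. For $j=r+1$ this is true for generic $W$.

For $j=r$, take a nonsingular indefinite $H\in\mathcal S^r$. The matrices $ww^T$ with $w^THw=0$ span $H^\perp$. Choose $T_r-1$ rows whose matrices form a basis of $H^\perp$, and choose the remaining $p$ rows to be nonzero points of the same quadric. Near this $W$, the first $T_r-1$ rows determine the quadric smoothly, and each remaining row is subject to one regular equation. The codimension is thus $p$, which proves the claim.

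Now let $(P,Z)\in\mathcal I$ and $Z=X-S$. Every KKT pair of the instance $(P,F_P(Z))$ lies in $\mathcal S^V\times\mathcal S^{V^\perp}$. By (4.4), its dual solution is unique, and its primal solution set is the compact $\nu$-dimensional set

$$\{X'\succeq0:\ X'-X\in L\cap\mathcal S^V\}.$$

Since both solution sets are bounded, both problems are strictly feasible.

The map $(P,Z)\mapsto(P,F_P(Z))$ has fibers of dimension at most $\nu$ on $\mathcal I$. Its image therefore has codimension at most $c$, and it contains a smooth submanifold $\Sigma$ of codimension $c$ [7, Sections 2.8 and 2.9]. In setting (M), diagonal congruences act transitively on positive right hand sides and preserve nonuniqueness. So there we may take $\Sigma$ to have codimension $c$ among the instances with $b=(1,\dots,1)$.

Take a small smooth $c$-parameter family that crosses $\Sigma$ transversally at the center of the cube. In the general model, represent it by $\bar Y_t=D_t$, $\bar C_t=-D_t$, and a smooth choice of $\bar{\mathcal A}_t$ with orthonormal rows. In the MaxCut model, scale the objective so that $\|\bar C_t\|\le1$.

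By invariance of the Brouwer degree, every uniformly close continuous family also meets $\Sigma$. Strict feasibility is an open condition, and it bounds the KKT points locally uniformly. Both assertions follow on letting $\sigma\to0$. □

**Remark 4.7.** The boundedness hypothesis of Theorem 4.4 follows from a uniform Slater condition. Suppose that the unperturbed data are bounded by $R_0\ge1$, that $\bar Y_t\succeq I/R_0$ and $\bar C_t\succeq I/R_0$, and that the singular values of $\bar{\mathcal A}_t$ are at least $1/R_0$. Let $\sigma\le1/(6R_0\sqrt N)$. With probability at least $1-3e^{-N/2}$, each of the three perturbations has norm at most $1/(2R_0)$. The identity

$$\langle X,C_t\rangle+\langle Y_t,S\rangle=\langle Y_t,C_t\rangle$$

at a KKT point then shows that the perturbed family is $R$-bounded with $R=8R_0^3$.

**Remark 4.8.** If $Z_t$ is continuous and always nonsingular, then the rank of $X_t$ is constant. So strict complementarity fails somewhere in every $\kappa$-regular family in which the rank varies. At such points $F_P$ is not differentiable, and the criterion of [10] is what yields strong regularity.

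## 5. Convergence of Algorithms.

A bound for one perturbed instance does not cover a parameter value that is chosen after the perturbation is known, for example by an outer optimization loop. Theorems 4.4 and 4.5 do cover it. We record this for two methods.

The Douglas-Rachford method [13] for (1.1), which is equivalent to the alternating direction method of multipliers with unit penalty, reads

$$Z^{i+1}=Z^i-F_P(Z^i)+D. \tag{5.1}$$

**Corollary 5.1.** *For a $\kappa$-regular family, the following hold at every parameter value $t$.*

(i) *The iteration* (5.1) *started at $Z^0=0$ satisfies $\|Z^i-Z_t\|\le(1-\kappa^{-2})^{i/2}\|Z_t\|$.*

(ii) *If the sequence generated by the squared smoothing Newton method* [10, Algorithm I] *has an accumulation point, then it converges quadratically to the KKT point.*

*Proof.* By (2.3),

$$\|Z^{i+1}-Z_t\|^2\le\|Z^i-Z_t\|^2-\|F_{P_t}(Z^i)-D_t\|^2 .$$

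So the iterates stay in the ball on which Definition 4.1(ii) applies, and (i) follows.

Strong regularity is equivalent to primal and dual constraint nondegeneracy. Under these two conditions, (ii) is [10, Theorem 4.3]. □

For instance, take a smoothed MaxCut family with a fixed number $k\le k^*(n)$ of parameters. With probability at least $1-\eta$, every member of the family is solved by (5.1) to accuracy $\varepsilon\le1/2$ in $\operatorname{poly}(n,\ell,1/\sigma,1/\eta)\log(1/\varepsilon)$ iterations.

## 6. Conclusions.

We have determined the exact number of parameters for which a perturbed, bounded family of SDP problems with one matrix block remains strongly regular everywhere. We have also bounded its modulus, polynomially when the number of parameters is fixed or is a fixed fraction, less than one, of the threshold. The same results hold for the MaxCut relaxation under perturbation of the objective alone.

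The exponent $\alpha$ has not been optimized. We have not bounded the size of the region in which Newton methods converge quadratically. For a fixed constraint operator, the estimate of Theorem 3.4 needs only an analogue of Lemma 3.3. It would be interesting to know the corresponding thresholds for other structured relaxations, such as the Lovász theta problem, and for problems with several matrix blocks.
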